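# Untuned Shape Restricted Smoothing Splines via Zero Dynamics and Asymptotic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when inequality constraints on a linear control system suffice to recover its output from noisy samples, with no smoothness bound and no tuned penalty. The system is observable, has independent inputs, and obeys strictly feasible polyhedral constraints on its state and control. It is sampled at $n$ equally spaced points of $[0,1]$ with Gaussian noise. Let $T_*$ be the longest time for which the zero dynamics can satisfy the homogeneous constraints nontrivially. If $T_*<1$, the minimax mean squared error at the design points, over bounded outputs, has exact order $n^{-\theta}$. The exponent $\theta$ is a rational number determined by two transfer functions, and every rational number in $(0,1)$ occurs. If also $\theta>0$, the shape restricted smoothing spline attains this rate, up to at most a logarithm, for every polynomially small penalty whose value at the true control is $O(n^{-\theta})$. For pure control constraints, $T_*>1$ makes uniformly consistent estimation impossible.

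## 1 Introduction

A control theoretic smoothing spline [5] fits the output $f$ of a linear system with input $u$ to data $y_i$ by minimizing

$$\frac1n\sum_{i=1}^n|y_i-f(t_i)|^2+\lambda\int_0^1|u(t)|^2dt. \tag{1}$$

Shen and Lebair [13] imposed a convex constraint on $u$, which makes monotonicity and convexity special cases of one model. They derived optimality conditions and a Newton algorithm. They left open how the statistical performance depends on $\lambda$, on the constraint and on the function class, and they set state constraints aside as much harder.

The classical shape constraints regularize by themselves. Over bounded functions, least squares has risk of order $n^{-2/3}$ under monotonicity [16] and $n^{-4/5}$ under convexity [2, 4, 7]; see [6] for $k$-monotone densities. By contrast, the usual analysis of constrained smoothing splines assumes a Sobolev bound and a matching penalty [10]. For general dynamics, one would like to know which constraints regularize, and at what rate. Even constraints on several derivatives, or on linear combinations of derivatives, are listed as future work in [9]. The minimax risk over any bounded convex set is characterized by its local entropy [11], but that entropy still has to be found.

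This paper treats polyhedral constraints on both state and control, under the assumptions **H.1** and **H.2** of Section 2. The contributions are the following.

1. **Exact minimax rates.** We introduce a critical horizon $T_*$ of the constrained zero dynamics. For $T_*<1$, the minimax risk over bounded outputs has order $n^{-\theta}$, with $\theta$ given by (8) (Theorem 5.1). With several outputs, a layer near an endpoint can dominate the risk, and $\theta$ need not have the classical form $2r/(2r+1)$.

2. **Splines without tuning.** For $T_*<1$ and $\theta>0$, the stochastic error of the spline grows at most logarithmically in $1/\lambda$, even when $\lambda$ depends on the data (Theorem 5.2). For control constraints and $T_*\ne1$, this gives a necessary and sufficient condition for all polynomially small penalties to be consistent (Corollary 5.1).

The main tool is a sharp a priori estimate for admissible trajectories. It rests on linear programming over the ordered field of rational functions, an idea due to Jeroslow [8]. The statistical steps use standard chaining and hypercube arguments [14, 15], with a geometric partition near the endpoints as in the entropy theory of convex functions [7].

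Section 2 formulates the problem, and Section 3 proves the a priori estimate. Section 4 defines $\theta$ and proves the lower bounds. Section 5 proves the upper bounds. Examples and conclusions follow in Sections 6 and 7.

## 2 Shape Restricted Smoothing Splines: State and Control Constrained Formulation

Consider the system

$$\dot x=Ax+Bu,\qquad f=Cx,\qquad z:=Ex+Du-b, \tag{2}$$

with state $x\in\mathbb R^\ell$, control $u\in\mathbb R^m$, output $f\in\mathbb R^p$ and *slack* $z\in\mathbb R^q$. A trajectory on $[0,1]$ has $u\in L_2$ and an arbitrary initial state. It is *admissible* if $z\ge0$ almost everywhere. The case $E=0$ is the polyhedral control constraint $u\in\Omega=\{u:Du\ge b\}$ of [13].

We observe

$$y_i=f_0(t_i)+\varepsilon_i,\qquad t_i=i/n,\qquad i=1,\dots,n.$$

Here $f_0$ is the output of an admissible trajectory with control $u_0$, and the $\varepsilon_i$ are independent $N(0,\sigma^2I_p)$ vectors with $\sigma>0$. Write $\|g\|_n^2=n^{-1}\sum_i|g(t_i)|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. We assume throughout:

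**H.1** The pair $(C,A)$ is observable, and $B$ has full column rank.

**H.2** Some trajectory, with output $\bar f$, has all its slacks bounded below by a constant $c_0>0$.

For $\lambda>0$, the spline $\widehat f_\lambda$ minimizes (1) over admissible trajectories. These form a closed convex set, so for large $n$ the minimizer exists and is unique, as in [13, Theorem 3.1].

Fix $R>\sup|\bar f|$, and let $\mathcal F_R$ be the set of admissible outputs with $\sup|f|\le R$. No bound is placed on the state or the control. The minimax risk is

$$\mathcal R_n:=\inf_{\widehat f}\ \sup_{f_0\in\mathcal F_R}\mathbb E\|\widehat f-f_0\|_n^2 .$$

All estimates are for sufficiently large $n$. Constants in $\lesssim$ and $\asymp$ depend only on the system, the trajectory in **H.2**, $R$ and $\sigma$.

**Definition 2.1.** A *null motion* of length $T$ is a smooth solution of $\dot x=Ax+Bu$ on $[0,T]$ with

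$$Cx\equiv0,\qquad Ex+Du\ge0,\qquad Ex+Du\not\equiv0 .$$

The *critical horizon* $T_*\in[0,\infty]$ is the supremum of the lengths of null motions. It is $0$ if there are none.

## 3 A Priori Estimates of Admissible Trajectories

This section bounds the slack by the output. Define

$$G(s):=C(sI-A)^{-1}B,\qquad H(s):=E(sI-A)^{-1}B+D .$$

By **H.1**, $Ge\ne0$ for every nonzero $e\in\mathbb R^m$. The degree of a rational function is its order of growth at infinity, with $\deg0=-\infty$. The degree of a vector is the largest degree of its entries. For real $s$, consider the linear programs

$$\beta_j(s):=\sup\big\{(H(s)v)_j:\ H(s)v\ge-\mathbf 1,\ \|G(s)v\|_\infty\le1\big\},\qquad j=1,\dots,q. \tag{3}$$

Time reversal replaces $s$ by $-s$ and preserves $T_*$. We therefore give the arguments for $s\to+\infty$ and the endpoint $t=1$, marked by a superscript $+$. Their mirror images concern $s\to-\infty$ and $t=0$, marked by $-$.

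**Lemma 3.1.** *Let $T_*<\infty$. For large $s$, the value $\beta_j(s)$ and an optimal solution of (3) are rational functions of $s$. Put*

$$\omega_j^+:=\deg(1+\beta_j)\in\{0,1,2,\dots\}.$$

*There are rational row vectors $Q,P$ of degree at most $0$ such that $QH=PG$ and, for large $s$, $Q(s)\ge0$ and $Q_j(s)\ge s^{-\omega_j^+}$.*

*Proof.* Order $\mathbb R(s)$ by the sign at $+\infty$, and regard (3) as a linear program over this field. It is feasible at $v=0$. If it were unbounded, some rational $v$ would satisfy $Hv\ge0$, $(Hv)_j>0$ and $Gv=0$. For a large real $s$, the pair

$$u=e^{st}v(s),\qquad x=e^{st}(sI-A)^{-1}Bv(s) \tag{4}$$

would be a null motion of every length, which is impossible.

Linear programming duality holds over any ordered field. It gives a rational optimal solution, and rational row vectors $\mu\ge0$ and $\pi$ with

$$(e_j^T+\mu)H=\pi G,\qquad \|\mu\|_1+\|\pi\|_1=\beta_j .$$

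These relations remain valid when evaluated at large $s$. Take $Q=s^{-\omega_j^+}(e_j^T+\mu)$ and $P=s^{-\omega_j^+}\pi$. □

When $T_*<1$, we fix $\tau\in(0,1/4)$ with $1-2\tau>T_*$.

**Proposition 3.1.** *Let $T_*<1$. Let $J=[t,t+d]$, and suppose $J^+:=[t,t+2d]\subset[1/3,1]$. Every admissible trajectory satisfies*

$$\int_Jz_j\ \lesssim\ d^{\,1-\omega_j^+}\Big(1+\frac1d\int_{J^+}|f|+\int_\tau^{\max(1-\tau,\,t+2d)}|f|\Big). \tag{5}$$

*Proof.* Put $M:=1+\int_{1/4}^{3/4}(\|z\|_1+|f|)$ and $\partial=d/dt$.

*Step 1: propagation from the middle.* Let $\chi(s)=\det(sI-A)$. In the sense of distributions,

$$\chi(\partial)f=(\chi G)(\partial)u,\qquad \chi(\partial)(z+b)=(\chi H)(\partial)u .$$

Take $Q,P$ from Lemma 3.1, and a monic polynomial $\Delta$ such that $\Delta Q/\chi$ and $\Delta P/\chi$ are polynomial. Then

$$(\Delta Q)(\partial)(z+b)=(\Delta P)(\partial)f .$$

Multiply this identity by a smooth $\zeta\ge0$ that vanishes for $t\le1/4$ and equals $1$ for $t\ge1/3$. For any polynomial $\pi$,

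$$\zeta\,\pi(\partial)g=\sum_{k\ge0}\frac{(-1)^k}{k!}\,\pi^{(k)}(\partial)(\zeta^{(k)}g).$$

Apply this formula to $z$ and $f$, and convolve with the causal fundamental solution of $\Delta(\partial)$. Terms with $k\ge1$ are supported in $[1/4,1/3]$ and pass through strictly proper transfer functions, whose kernels are bounded on $[0,1]$. Hence, almost everywhere,

$$Q(\partial)(\zeta z)=P(\partial)(\zeta f)+O(M),$$

where proper rational functions act by causal convolution.

Each nonzero $Q_l$ equals $c_ls^{-k_l}(1+S_l)$, with $c_l>0$, $k_l\ge0$ and $S_l$ strictly proper. Moreover $k_j\le\omega_j^+$. Let $\mathcal I$ denote integration from $1/4$, and put

$$W:=\sum_lc_l\,\mathcal I^{k_l}(\zeta z_l).$$

Every summand is nonnegative, and $W\lesssim|f|+\mathcal I|f|+M+\mathcal IW$. Gronwall's inequality removes the last term. Since $\int_{J^+}W\gtrsim d^{k_j}\int_Jz_j$, we obtain

$$\int_Jz_j\lesssim d^{\,1-\omega_j^+}\Big(M+\frac1d\int_{J^+}|f|+\int_{1/4}^{t+2d}|f|\Big). \tag{6}$$

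*Step 2: the middle.* It remains to show that $M\lesssim1+\int_\tau^{1-\tau}|f|$. Otherwise there are admissible trajectories with $M_k\to\infty$ and $f_k/M_k\to0$ in $L_1[\tau,1-\tau]$.

By (6) and its mirror image, the normalized slacks have bounded mass on each compact subinterval of $(\tau,1-\tau)$. Their total mass on $[1/4,3/4]$ tends to $1$. A subsequence therefore converges weakly to a nonzero, nonnegative vector measure $\mu$.

We use the elimination theorem [12, Chapter 6]. There is a polynomial matrix $N$ such that $N(\partial)(Cx,\,Ex+Du)=0$ for every trajectory, and every smooth solution of this equation on an interval comes from a smooth trajectory. This follows from the Smith form, because a nonzero scalar differential operator with constant coefficients is surjective on smooth functions.

In the limit, $N(\partial)(0,\mu)=0$. Mollifying $\mu$ produces a null motion of length greater than $T_*$, a contradiction. □

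## 4 The Rate Exponent and Minimax Lower Bounds

Proposition 3.1 allows an average slack of order $\delta^{-\omega_j^\pm}$ at distance $\delta$ from an endpoint. We next measure how much slack an oscillation of the output needs.

For a rational vector $v$ with $\deg Gv=0$, put

$$k_j(v):=\max\{0,\deg(Hv)_j\},\qquad j=1,\dots,q.$$

Let $\Lambda$ be the set of componentwise minimal vectors among the $k(v)$. It is nonempty, and it is finite by Dickson's lemma. For $T_*<\infty$, define

$$\nu^\pm(a):=\min\Big\{1,\ \max_{k\in\Lambda}\ \min_{j}\ \frac{1+2a\,\omega_j^\pm}{2k_j+1}\Big\}, \tag{7}$$

$$\theta:=1-\max_{\pm}\ \max_{0\le a\le1}\big(\nu^\pm(a)-a\big). \tag{8}$$

Thus $n^{-\nu^\pm(a)}$ plays the role of a bandwidth at distance $n^{-a}$ from an endpoint.

The functions $\nu^\pm$ are positive, continuous, nondecreasing and piecewise affine with rational coefficients. None of their slopes equals $1$, because $2\omega_j^\pm\ne2k_j+1$. The number $\theta$ is rational and lies in $[0,1)$. It vanishes exactly when $0\in\Lambda$. For $\theta>0$ we also put

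$$\kappa:=\sup\{a\in[0,1]:\ \nu^+(a)<1\text{ and }\nu^-(a)<1\}.$$

By (8), $\theta\le\kappa\le1$.

**Lemma 4.1.** *Let $T_*<\infty$. There is a finite list of factorizations $G=\sum_{j\in\mathcal J}V_jH_j$, where $H_j$ is the $j$th row of $H$ and $V_j$ is a rational column of degree $-r_j\le-1$, with the following property. Whenever $\nu^+(a)<1$, one of them satisfies*

$$1+2a\,\omega_j^+\le\nu^+(a)\,(2r_j+1)\qquad\text{for all }j\in\mathcal J. \tag{9}$$

*Proof.* If $\nu^+(a)<1$, then $0\notin\Lambda$, so $\ker H\subset\ker G$ over $\mathbb R(s)$. Restricting to a complement of $\ker H$, we may assume that $H$ has full column rank.

Take $\nu\in(\nu^+(a),1)$, and define $m_j>0$ by $\nu(2m_j+1)=1+2a\omega_j^+$. Among the square submatrices $H_{\mathcal J}$ formed from rows of $H$, choose one that maximizes

$$\deg\det H_{\mathcal J}-\sum_{j\in\mathcal J}m_j .$$

Let $v^j$, $j\in\mathcal J$, be the columns of its inverse, and put $V_j=Gv^j$. Then $G=\sum_jV_jH_j$, and we discard the terms with $V_j=0$. Cramer's rule and maximality give

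$$\deg(Hv^j)_l\le m_l-m_j\qquad\text{for every }l .$$

Suppose $r_j:=-\deg V_j\le m_j$. Then $v=s^{r_j}v^j$ has $\deg Gv=0$ and $k_l(v)\le m_l$ for every $l$. This implies $\nu^+(a)\ge\nu$, which is false. Hence $r_j>m_j>0$. There are finitely many choices of $\mathcal J$, so letting $\nu\downarrow\nu^+(a)$ proves (9). □

Let $\Gamma_j$ be the impulse response of $V_j$. It is smooth and vanishes to order $r_j-1$ at $0$. Clearing denominators as in Proposition 3.1 shows that, on any interval with left endpoint $t'$,

$$f(t)=\phi(t)+\sum_{j\in\mathcal J}\int_{t'}^t\Gamma_j(t-\xi)\,z_j(\xi)\,d\xi. \tag{10}$$

Each coordinate of $\phi$ solves one fixed homogeneous linear differential equation with constant coefficients.

**Theorem 4.1.** *There is a constant $K_0$ with the following properties.*

*(i) If $T_*<\infty$, then $\mathcal R_n\gtrsim n^{-\theta}$. This bound already holds on the subclass of $\mathcal F_R$ with $\|u_0\|_{L_2}^2\le n^{K_0}$.*

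*(ii) Suppose that $0\in\Lambda$, or that $E=0$ and $T_*>1$. Then $\mathcal R_n\gtrsim1$. Moreover, $\mathbb E\|\widehat f_\lambda-f_0\|_n^2\gtrsim1$ for $f_0=\bar f$ and $0<\lambda\le n^{-K_0-1}$.*

*Proof.* We first construct perturbations with small support. Let $\deg Gv=0$. Multiply $v$ by a scalar polynomial to obtain $v_0$ such that $v_0$ and $(sI-A)^{-1}Bv_0$ are polynomial, and put $\iota=\deg Gv_0$. Fix a nonzero $\psi\in C_c^\infty(0,1)$. The control

$$h^{\iota}\,v_0(\partial)\big[\psi((t-t')/h)\big]$$

generates a trajectory supported in $(t',t'+h)$. Its output is a fixed nonzero vector times $\psi^{(\iota)}((t-t')/h)$, plus $O(h)$.

Multiply this trajectory by $\eta(nh)^{-1/2}$, where $\eta>0$ is a small constant, and call the result a *bump*. Let $h\to0$, with $nh$ at least a large constant $K$. The output $g$ of a bump and its contribution to the slack satisfy

$$\|g\|_n^2\asymp\eta^2/n,\qquad \sup|g|\lesssim\eta,\qquad |(Ex+Du)_j|\lesssim\eta(nh)^{-1/2}h^{-k_j(v)}. \tag{11}$$

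Suppose $N$ disjoint bumps can be added to a fixed trajectory with arbitrary signs, without leaving $\mathcal F_R$. Each sign is then a Gaussian testing problem with bounded signal-to-noise ratio. Assouad's lemma [14] gives $\mathcal R_n\gtrsim N/n$.

(i) Let the maximum in (8) be attained at $a$, say with the sign $+$. Put $\nu=\nu^+(a)>a$ and $\delta=n^{-a}$. Let $v^*$ be the average of the $q$ optimal solutions of (3). For large $s$,

$$\|Gv^*\|_\infty\le1,\qquad (Hv^*)_j\ge\beta_j/q-1 .$$

Take $s=s_0/\delta$ with $s_0$ a large constant. To the trajectory of **H.2**, add the exponential trajectory of the form (4) with control $c\,e^{s(t-1)}v^*(s)$, where $c>0$ is small. The sum is admissible, and its output stays a fixed distance below $R$. Its slacks satisfy $z_j\gtrsim\delta^{-\omega_j^+}$ on $[1-\delta,1]$.

Choose $v$ such that $k(v)$ attains the maximum in (7), and let $h=Kn^{-\nu}$. Since $\nu(2k_j(v)+1)\le1+2a\omega_j^+$, the last bound in (11) is $O(\eta\delta^{-\omega_j^+})$. For small $\eta$ we can therefore place $N\asymp\delta/h\asymp n^{1-\theta}$ bumps in $[1-\delta,1]$. All controls used are bounded by a fixed power of $n$.

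(ii) Take $h=K/n$. If $0\in\Lambda$, choose $k(v)=0$. Then $N\asymp n$ bumps can be added directly to the trajectory of **H.2**.

If $E=0$ and $T_*>1$, take a null motion on $[0,1]$ with control $u$. Choose $t'$ at which $Du$ has the largest number of positive entries. On a small closed interval containing $t'$, these entries are bounded below by a positive constant, and the other entries vanish. Put $e=u(t')\ne0$ and $v=s^{-\deg Ge}e$.

The controls of the resulting bumps are scalar multiples of $e$, of polynomial size in $n$. Add a polynomially large multiple of the null motion to the trajectory of **H.2**. This makes room for $N\asymp n$ bumps and leaves the output $\bar f$ unchanged. In both cases $\mathcal R_n\gtrsim1$.

Finally, let $f_0=\bar f$, and give each bump $g$ the sign of $\langle\varepsilon,g\rangle_n$. This lowers $\|y-f\|_n^2$ from $\|\varepsilon\|_n^2$ by

$$\sum_g\big(2|\langle\varepsilon,g\rangle_n|-\|g\|_n^2\big).$$

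For small $\eta$, the expectation of this sum is at least a constant $c'>0$. The penalty of this competitor is at most $1/n$. Hence

$$c'-1/n\le\mathbb E\big(\|\varepsilon\|_n^2-\|y-\widehat f_\lambda\|_n^2\big)\le2\,\mathbb E\big(\|\varepsilon\|_n\|\widehat f_\lambda-f_0\|_n\big),$$

and the Cauchy–Schwarz inequality completes the proof. □

## 5 Convergence Analysis of Untuned Splines

We use the following entropy bound. For any probability measure $\mu$ on $[0,1]$, the unit ball of the Sobolev space $W^{r,1}[0,1]$ has $\epsilon$-entropy $O(\epsilon^{-1/r})$ in $L_2(\mu)$, uniformly in $\mu$. See [15, Theorem 2.7.5] for $r=1$ and [3] for $r\ge2$.

Call an admissible output *$(\rho,L)$-tame* if the average of $|f|$ is at most $L$ on every subinterval of $[\rho,1-\rho]$ of length at least $\rho$. Such outputs form a convex set.

**Proposition 5.1.** *Let $T_*<1$, $\theta>0$ and $n^{-\theta}\le\rho\le\tau$. Let $X$ be the supremum of $\langle\varepsilon,g\rangle_n$ over all differences $g$ of two $(\rho,L)$-tame outputs with $\|g\|_n^2\le\rho$. For fixed $L\ge R$, we have $\mathbb EX^2\lesssim\rho^2$.*

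*Proof.* Partition $[1/2,1]$ into the blocks

$$J=[1-3\delta,\,1-2\delta),\qquad \delta=\tfrac16(\tfrac23)^i\ge\rho,\quad i=0,1,\dots,$$

and one end block of length less than $3\rho$. Treat $[0,1/2]$ symmetrically. Let $|g|_J$ be the Euclidean norm of the samples of $g$ in $J$, and put

$$Z_J:=\sup_g\Big(\sum_{t_i\in J}\varepsilon_i^Tg(t_i)-|g|_J^2\Big),$$

where $g$ runs over all differences of tame outputs. Then $nX\le n\rho+\sum_JZ_J$.

We always have $Z_J\le|\varepsilon|_J^2/4$. The end blocks therefore contribute $O(n\rho)$ in expectation. For another block, write $\delta=n^{-a}$ and $N_J:=1+n^{\nu^+(a)-a}$. We claim that $\mathbb EZ_J\lesssim N_J$. If $\nu^+(a)=1$, the same trivial bound suffices.

Otherwise use (10) with a factorization satisfying (9). By (5), $\int_Jz_j\lesssim\delta^{1-\omega_j^+}$. After rescaling $J$ to unit length, the $j$th integral in (10) has $W^{r_j,1}$ norm $O(\delta^{r_j-\omega_j^+})$. By (9),

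$$\sqrt{n\delta}\;\delta^{\,r_j-\omega_j^+}\le N_J^{\,r_j+1/2}.$$

Thus these integrals have $\epsilon$-entropy $O\big(N_J(\sqrt{N_J}/\epsilon)^{1/r_j}\big)$ in the norm $|\cdot|_J$.

The term $\phi$ lies in a space of bounded dimension. Consequently the differences with $|g|_J^2\le N_J$ have $\epsilon$-entropy $O(N_J^{3/2}/\epsilon)$ for $\epsilon\le\sqrt{N_J}$. Let $X_J$ be the supremum of $\sum_{t_i\in J}\varepsilon_i^Tg(t_i)$ over these differences. Dudley's bound gives $\mathbb EX_J\lesssim N_J$, and Gaussian concentration gives $\operatorname{Var}X_J\le\sigma^2N_J$. Scaling larger differences toward zero shows that

$$Z_J\le X_J+X_J^2/(4N_J),$$

which proves the claim.

The function $\nu^+(a)-a$ has finitely many affine pieces, each with nonzero slope. On each piece, the numbers $n^{\nu^+(a)-a}$ form a geometric progression whose ratio differs from $1$ and does not depend on $n$. Therefore

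$$\sum_JN_J\lesssim\log n+n^{1-\theta}\lesssim n\rho .$$

This gives $\mathbb EX\lesssim\rho$. Finally, $\operatorname{Var}X\le\sigma^2\rho/n\lesssim\rho^2$. □

**Theorem 5.1.** *Assume **H.1**, **H.2** and $T_*<1$. Then*

$$\mathcal R_n\asymp n^{-\theta}.$$

*Proof.* The lower bound is Theorem 4.1. If $\theta=0$, the zero estimator gives the upper bound.

Let $\theta>0$ and $\rho=n^{-\theta}$. Project $y$ onto the closure of the sample vectors of $\mathcal F_R$, and let $g$ be the error. Then $\|g\|_n^2\le\langle\varepsilon,g\rangle_n$. Every element of $\mathcal F_R$ is $(\rho,R)$-tame. If $\|g\|_n^2>\rho$, convexity gives $\langle\varepsilon,g\rangle_n\le X\|g\|_n/\sqrt\rho$. Hence $\|g\|_n^2\le\rho+X^2/\rho$, and Proposition 5.1 applies. □

The spline does not know $R$, and it could be very large between the design points. The next result shows that an exponentially weak bound is enough to exclude this away from the endpoints.

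**Proposition 5.2.** *Let $T_*<1$ and $\theta>0$. There are constants $K_1$ and $L\ge R$ with the following property. Let $f_0\in\mathcal F_R$, let $f$ be admissible, and let $N\ge1$ be an integer. If*

$$\sup|f|\le2^N,\qquad \|f-f_0\|_n^2\le\rho,\qquad K_1(N+1)\,n^{-\kappa}\le\rho\le\tau,$$

*then $f$ is $(\rho,L)$-tame.*

*Proof.* Letting $a\uparrow\kappa$ in Lemma 4.1, we obtain a factorization with $\kappa\omega_j^+\le r_j$ for all $j\in\mathcal J$.

Let $\ell_0$ be the order of the equation for $\phi$ in (10). Consider a cell of length between $(\ell_0+1)/n$ and $2(\ell_0+1)/n$. On it, $\sup|\phi|$ is bounded by a constant times the largest sample of $|\phi|$. Indeed, the rescaled solution space converges to the polynomials of degree less than $\ell_0$.

Apply (10) on each such cell and sum. For every interval $J$ of length at least $(\ell_0+1)/n$, this gives

$$\int_J|f|\lesssim\frac1n\sum_{t_i\in J}|f(t_i)|+\sum_{j\in\mathcal J}n^{-r_j}\int_Jz_j. \tag{12}$$

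Partition $[0,1]$ into an even number of intervals of equal length $d\in[Kn^{-\kappa},2Kn^{-\kappa}]$. Here $K$ is a large constant, and we set $K_1=2K$. Then

$$n^{-r_j}d^{-\omega_j^+}\le\max(1/K,1/n).$$

For an interval $J$ of the partition, let $F_J$ be the average of $|f|$ on $J$, and put

$$e_J:=\frac1{nd}\sum_{t_i\in J}|f(t_i)-f_0(t_i)|,\qquad\text{so that}\qquad \sum_Jd\,e_J^2\lesssim\rho .$$

Let $J'$ be the neighbor of $J$ toward the nearer endpoint. For $J\subset[1/2,1]$ other than the last interval, (5) and (12) give

$$F_J\le K_2(1+e_J)+\frac1{20}\Big(F_J+F_{J'}+\int_\tau^{\max(1-\tau,\,\sup J')}|f|\Big) \tag{13}$$

once $K$ and $n$ are large. The mirror inequality holds on $[0,1/2]$.

Number the intervals $i=0,1,\dots$ from the nearer endpoint, and give the $i$th the weight $\min(1,2^{i-N})$. The weight is $1$ on every interval meeting $[\rho,1-\rho]$. Let $\widetilde F_J$ be $F_J$ times its weight, and put $Y=\sum_Jd\,\widetilde F_J$. The weights decrease toward the endpoints, by at most a factor of two at each step. Thus (13) implies

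$$\widetilde F_J\le K_3(1+e_J)+\tfrac14\big(\widetilde F_{J'}+Y\big). \tag{14}$$

On the two end intervals $\widetilde F_J\le1$, so (14) also holds there, with $\widetilde F_{J'}=0$.

Multiplying (14) by $d$ and summing gives $Y\lesssim1$. Iterating (14) toward the endpoints then gives $\widetilde F_J\lesssim1+\tilde e_J$, where $\tilde e$ is the one-sided convolution of $e$ with $(4^{-i})_{i\ge0}$. In particular, $\sum_Jd\,\tilde e_J^2\lesssim\rho$.

Let $I\subset[\rho,1-\rho]$ have length $|I|\ge\rho\ge d$. By the Cauchy–Schwarz inequality, the average of $|f|$ on $I$ is $O(1+\sqrt{\rho/|I|})=O(1)$. □

**Theorem 5.2.** *Assume **H.1**, **H.2**, $T_*<1$ and $\theta>0$. Let $0<\lambda_1\le\lambda_2\le1$, and let $\lambda\in[\lambda_1,\lambda_2]$ be any measurable function of the data. For every $f_0\in\mathcal F_R$ with control $u_0$,*

$$\mathbb E\|\widehat f_\lambda-f_0\|_n^2\ \lesssim\ n^{-\theta}+n^{-\kappa}\log(1/\lambda_1)+\lambda_2\|u_0\|_{L_2}^2. \tag{15}$$

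*Proof.* Let $\widehat u$ be the control of the spline. Put $g=\widehat f_\lambda-f_0$ and

$$S^2:=\|g\|_n^2+\lambda\|\widehat u-u_0\|_{L_2}^2 .$$

Comparison with the true trajectory in (1) gives

$$S^2\le4\langle\varepsilon,g\rangle_n+4\lambda_2\|u_0\|_{L_2}^2. \tag{16}$$

Consider any admissible trajectory with

$$\|f-f_0\|_n^2+\lambda_1\|u-u_0\|_{L_2}^2\le1 .$$

The forced response in $f-f_0$ is $O(\lambda_1^{-1/2})$ uniformly on $[0,1]$. The free response lies in a fixed finite-dimensional space, where the sample norm controls the supremum norm. Hence $\sup|f|\le2^N$ for an integer $N\lesssim1+\log(1/\lambda_1)$. Put

$$\rho=n^{-\theta}+K_1(N+1)\,n^{-\kappa}.$$

If $\rho>\tau$, then (15) follows from (16) and $\mathbb E\|\varepsilon\|_n^2=p\sigma^2$.

Let $\rho\le\tau$, and suppose $S^2>\rho$. By convexity, $f_0+(\sqrt\rho/S)g$ is admissible. By Proposition 5.2, it is $(\rho,L)$-tame. Therefore $\langle\varepsilon,g\rangle_n\le XS/\sqrt\rho$, and (16) gives in all cases

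$$S^2\le\rho+16X^2/\rho+8\lambda_2\|u_0\|_{L_2}^2 .$$

The variable $X$ does not depend on $\lambda$. Proposition 5.1 and $\theta\le\kappa$ now give (15). □

In particular, take $\lambda=n^{-K}$ with any fixed $K\ge K_0+1$. On the subclass of Theorem 4.1(i), the spline is then minimax up to a constant if $\kappa>\theta$, and up to a factor $\log n$ if $\kappa=\theta$.

For the polyhedral model of [13], the results combine as follows.

**Corollary 5.1.** *Assume **H.1**, **H.2**, $E=0$ and $T_*\ne1$. The following are equivalent:*

*(a) $\mathcal R_n\to0$.*

*(b) For every $K>0$ and every admissible $f_0$, the risk of the spline with $\lambda=n^{-K}$ tends to zero.*

*(c) $T_*<1$ and $\Omega$ contains no line.*

*Proof.* If $De=0$ with $e\ne0$, then $v=s^{-\deg Ge}e$ shows that $0\in\Lambda$. If $\ker D=0$, then $\deg Dv\le0$ forces $\deg v\le0$ and $\deg Gv<0$, so $0\notin\Lambda$. Thus $0\notin\Lambda$ exactly when $\Omega$ contains no line. Theorems 5.1 and 5.2 show that (c) implies (a) and (b). Theorem 4.1(ii) gives both converses. □

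## 6 Examples

**Example 6.1 (scalar differential inequalities).** Let a scalar function satisfy the strictly feasible constraints $L_j(\partial)f\ge b_j$, where the polynomials $L_j$ are nonzero and have largest degree $r\ge1$. Take $u=f^{(r)}$. Then $T_*=0$, $\Lambda=\{(\deg L_j)_j\}$ and $\omega_j^\pm\le\deg L_j$. Hence

$$\theta=\frac{2r}{2r+1},\qquad\kappa=1 .$$

This covers $k$-monotonicity, the combined constraints mentioned in [9], and the constraints in the three numerical examples of [13]. For a fixed true function, the spline has risk $O(n^{-\theta})$ for every choice of penalty in the range

$$\exp(-n^{1/(2r+1)})\le\lambda\le n^{-2r/(2r+1)} .$$

**Example 6.2 (every rational exponent).** Let $f=(f_1,f_2)$ satisfy $|f_1^{(r)}|\le f_2^{(k)}$ with $k>r\ge1$. Take these two derivatives as the controls. Then $T_*=0$, both slacks have $\omega^\pm=k$, and $\Lambda=\{(r,0),(0,r)\}$. So

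$$\nu^\pm(a)=\min\Big\{1,\frac{1+2ak}{2r+1}\Big\},\qquad\theta=\frac rk .$$

The risk is dominated by layers of width $n^{-r/k}$ at the endpoints.

A state constraint can change the exponent. For $r=3$ and $k=4$, add $|f_1'|\le1$. The two new slacks have $\omega^\pm=0$, and

$$\nu^\pm(a)=\max\Big\{\min\Big(\frac{1+8a}7,\frac13\Big),\ \frac{1+8a}9\Big\}.$$

The maximum in (8) moves to $a=1/6$, and $\theta$ rises from $3/4$ to $5/6$.

**Example 6.3 (a threshold caused by zeros).** Let $\xi'''=u\ge0$ and $f=\xi''+\gamma^2\xi$ with $\gamma>0$, so that $G(s)=(s^2+\gamma^2)/s^3$. The control of a null motion is a sinusoid of frequency $\gamma$, and $T_*=\pi/\gamma$. Therefore $\mathcal R_n\asymp n^{-2/3}$ for $\gamma>\pi$, while $\mathcal R_n\asymp1$ for $\gamma<\pi$.

For any system satisfying **H.1** with one input and the constraint $u\ge0$, a real zero of $G$ outside the spectrum of $A$ gives $T_*=\infty$, by (4).

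**Example 6.4 (the penalty cannot always be zero).** Let

$$f_1'=u_1-u_2,\qquad f_2''=u_1-2u_2,\qquad u\ge0 .$$

Here $T_*=0$, $\omega^\pm=(2,2)$ and $\Lambda=\{(1,0),(0,1)\}$, so $\theta=1/2$. Nevertheless, unpenalized least squares interpolates all data.

To see this, rescale time and the two outputs so that the design has unit spacing. Take probability densities $p_1,p_2$ on $[0,1]$, bounded above and away from zero, with means $1/4$ and $3/4$. In one step, the control $u=4(p_1,p_2)$ moves $(f_1,f_2,f_2')$ from $(0,0,-1)$ to $(0,0,-5)$.

Repeat this step, multiplying the control by $5$ each time. The resulting trajectory has strictly positive controls and zero samples. Adding a large multiple of it to any smooth interpolant makes that interpolant admissible. The risk at $\lambda=0$ is therefore $2\sigma^2$, so the dependence on $\lambda_1$ in (15) cannot be dropped. The mechanism is a constrained form of the sampling zeros of [1].

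## 7 Conclusion

For polyhedrally constrained linear systems satisfying **H.1**, **H.2** and $T_*<1$, we have determined the minimax rate over bounded outputs from the transfer functions $G$ and $H$. Whenever this rate tends to zero, the shape restricted smoothing spline reaches it over a wide range of penalties, up to at most a logarithm. For control constraints, the condition on $T_*$ is sharp except at $T_*=1$.

We have not determined the rate at $T_*=1$, or for state constraints with $T_*>1$, apart from the case $0\in\Lambda$. Non-polyhedral constraints also remain open, as does the exact logarithmic loss of the spline when $\kappa=\theta$.
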